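\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CoVaR}{CoVaR}
\newcommand{\pbb}{\mathbb P}
\newcommand{\rbb}{\mathbb R}
\newcommand{\thb}{\boldsymbol\theta}
\newcommand{\pto}{\stackrel{\pbb}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\heta}{\hat\eta_p^*}
\newcommand{\cond}[1]{\par\medskip\noindent\textbf{Condition #1.}\ }

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\bf A Short Proof of Consistency for an\\ Extreme Value Estimator of CoVaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

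\begin{abstract}
Conditional value-at-risk (CoVaR) measures how much a financial system may
lose when one of its institutions is in distress. Nolde, Zhou and Zhou (2022)
gave a consistency theorem for an extreme value estimator of CoVaR. We give a
short proof, in which each ingredient of the estimator is located by evaluating
a monotone function at two points. The theorem needs a correction: its original
proof uses a growth condition on the Hill sample fraction, and continuity in the
dependence parameter, neither of which follows from the printed hypotheses. We
show by counterexamples that neither can be omitted. Under the printed
hypotheses alone, the same short argument gives a necessary and sufficient
condition for consistency, and so covers every case in which the printed
statement is true.
\end{abstract}

\noindent{\it Key words:} systemic risk; consistency; tail dependence function;
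Hill estimator; monotone inversion.

\section{Introduction}

Losses at one financial institution can spread to the market around it, and
measures of systemic risk are designed to quantify this effect. A widely used one
is the CoVaR of \citet{AB}. Let $X$ be the loss of an institution and $Y$ that
of the system, and write $\VaR_X(p)=\inf\{x:\pbb(X>x)\le p\}$ for $p\in(0,1)$.
In the version of \citet{GE}, $\CoVaR_{Y|X}(p)$ is a solution of
\begin{equation}\label{def}
\pbb\bigl\{X\ge\VaR_X(p),\ Y\ge\CoVaR_{Y|X}(p)\bigr\}=p^2 .
\end{equation}

\citet{NZZ} write CoVaR as $\VaR_Y(p\eta_p)$, estimate the adjustment factor
$\eta_p$ from a parametric tail dependence function, and assert in their
Theorem~3.1 that the resulting estimator is consistent.\footnote{All references
to that work are to the 2022 arXiv text. We have not had access to what appears
to be a later revision, entitled \emph{Tail risk in the tail: estimating high
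quantiles when a related variable is extreme}, whose hypotheses may differ.}
Their proof compares $\eta_p$ with an approximation $\eta_p^*$ and an estimate
$\heta$ in two lemmas, using three arguments by contradiction along
subsequences, with two further cases left to analogy. The error is then split
into four factors. One of them needs the limit theory of the \citet{W}
estimator, adapted to two sample fractions, and another needs the second order
condition at a diverging argument. Later work keeps this route.
\citet[Lemma~2.1]{ZH} refer to the two lemmas for a proof, and
\citet[Lemmas~1 and~2]{WLL} repeat their arguments under asymptotic
independence. The latter also point to \citet{LJ} for related asymptotics of the
adjusted level.

Our proof uses neither $\eta_p$ nor $\eta_p^*$, and never compares the estimated
$\VaR_Y(p)$ with the true one. Each of CoVaR, $\heta$ and the order statistic
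in the estimator is a point where a monotone function crosses a known
level, so two values of that function locate it. As the quantile function of
$Y$ is asymptotically a pure power, substitution finishes the proof. We quote
only two limit theorems, asymptotic normality of the Hill estimator and
consistency of the moment estimator, both of which the original proof also
quotes. The devices are classical: inversion of monotone limits is Lemma~1.1.1
of \citet{dHF}, and pure power tails are the setting of \citet{Hall}. The fact
that the adjustment factor is asymptotically proportional to $p$ is due to
\citet{NZZ}, and \citet{ZH} use the resulting exponent $2\gamma$ for
extrapolation.

The shorter calculation also shows that the theorem is false exactly as printed.
We therefore prove it with the two properties used in the original proof made
explicit, and we characterize consistency when they are not assumed.

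Section~\ref{sbg} fixes notation. Section~\ref{smethod} describes the estimator,
states the theorem, and gives the counterexamples and an extension.
Section~\ref{sconc} concludes. The whole proof is in Appendix~\ref{sproof}.

\section{Background}\label{sbg}

Throughout, $X$ and $Y$ have continuous distribution functions $F_X$ and $F_Y$.
Put $U(t)=\VaR_Y(1/t)$ for $t>1$. We call $Y$ heavy-tailed with index $\gamma>0$
if $U(t)\to\infty$ and $U(tx)/U(t)\to x^\gamma$ for every $x>0$, as
$t\to\infty$. Joint exceedances are described by
\[
Q(u,v)=\pbb\{F_X(X)\ge1-u,\ F_Y(Y)\ge1-v\}
      =\pbb\{X\ge\VaR_X(u),\ Y\ge U(1/v)\}.
\]

\begin{definition}
The \emph{tail dependence function} of $(X,Y)$ is
$R(x,y)=\lim_{u\downarrow0}Q(ux,uy)/u$, provided this limit exists for all
$x,y\ge0$.
\end{definition}

We use the following elementary facts; see \citet[Section~6.1.5]{dHF}.

\begin{proposition}\label{pR}
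A tail dependence function is continuous, non-decreasing in each argument and
homogeneous of order one, and $0\le R(x,y)\le\min(x,y)$.
\end{proposition}

\section{Methodology}\label{smethod}

\subsection{Probabilistic framework}

We work in the model of \citet{NZZ}. The loss $Y$ is heavy-tailed with index
$\gamma>0$. The pair $(X,Y)$ has tail dependence function $R(\cdot,\cdot;\thb_0)$,
a member of a family of tail dependence functions indexed by
$\thb\in\Theta\subset\rbb^d$. Write $R_2=\partial R/\partial y$, taken from the
right at $y=0$, and
\[
c=R_2(1,0;\thb_0)=\lim_{y\downarrow0}R(1,y;\thb_0)/y\le1 .
\]

\subsection{Estimation}

Take $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with ranks $R_i^X,R_i^Y$ and
order statistics $Y_{n,1}\le\dots\le Y_{n,n}$. For integers $m=m(n)\to\infty$
with $m/n\to0$, set
\[
\hat R_n(x,y)=\frac1m\,\#\bigl\{i:\ R_i^X\ge n+\tfrac12-mx,\
R_i^Y\ge n+\tfrac12-my\bigr\}.
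\]
Fix an integrable $g:[0,1]^2\to\rbb^d$ and put
$\varphi(\thb)=\iint g\,R(\cdot,\cdot;\thb)$, with integrals over $[0,1]^2$. The
moment estimator $\hat\thb$ minimizes $\|\varphi(\thb)-\iint g\hat R_n\|$. The
estimated adjustment factor $\heta$ and the \citet{Hill} estimator $\hat\gamma$
are given by
\[
R(1,\heta;\hat\thb)=p,\qquad
\hat\gamma=\frac1{k_1}\sum_{i=1}^{k_1}\log\frac{Y_{n,n-i+1}}{Y_{n,n-k_1}},
\]
and the estimator under study is
\begin{equation}\label{est}
\widehat{\CoVaR}_{Y|X}(p)
=(\heta)^{-\hat\gamma}\;Y_{n,n-k_2}\Bigl(\frac{k_2}{np}\Bigr)^{\hat\gamma}.
\end{equation}
If \eqref{def} or the equation for $\heta$ has several solutions, any
(measurable) choice is allowed. Convergence in probability is understood to
include that the quantity is defined with probability tending to one.

\subsection{Consistency}

Let $k_1$, $k_2$ and $p$ depend on $n$. We first list the six hypotheses of
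\citet{NZZ}. Three concern the margin of $Y$ and the tuning sequences.

\cond{A} For some $\rho<0$ and some function $A(t)\to0$ that is eventually
positive or eventually negative,
\[
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}
=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0 .
\]

\cond{B} For $j=1,2$, we have $k_j\to\infty$, $k_j/n\to0$ and
$\sqrt{k_j}\,A(n/k_j)\to\lambda_j\in\rbb$.

\cond{C} $k_2/(np)\to\infty$ and $\sqrt{k_1}/\log\{k_2/(np)\}\to\infty$.

\medskip
The other three concern the dependence.

\cond{D} The map $\varphi$ is a twice continuously differentiable homeomorphism
of $\Theta$ onto its image, with derivative of full rank at $\thb_0$, and
$\thb_0$ is an interior point of $\Theta$.

\cond{E} For some $\tilde\rho>1$, we have
$Q(ux,uy)/u=R(x,y;\thb_0)+O(u^{\tilde\rho})$ as $u\downarrow0$, uniformly on
$[0,1]^2$.

\cond{F} For each $\thb\in\Theta$, $R_2(x,y;\thb)$ is continuous in $y$ near
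$(x,y)=(1,0)$, and $R_2(1,0;\thb)>0$.

\medskip
The printed theorem says that Conditions A--F imply
\[
T_n:=\frac{\widehat{\CoVaR}_{Y|X}(p)}{\CoVaR_{Y|X}(p)}\pto1 .
\]
Its proof uses two further properties. The first, needed for the factor called
$I_2$ there and attributed to Condition~B, is
\begin{equation}\label{growth}
\log p\big/\sqrt{k_1}\to0 .
\end{equation}
Under Condition~C this is equivalent to $\log(n/k_2)=o(\sqrt{k_1})$, so it is
automatic when $k_1/\log^2n\to\infty$. The second is continuity of $R_2$ at
$(1,0;\thb_0)$ in $y$ and $\thb$ jointly, which is used when $\hat\thb$ replaces
$\thb_0$ in the first lemma. We need only the following consequence of it,
obtained by averaging $R_2$ over $[0,y]$:
\begin{equation}\label{joint}
R(1,y;\thb)/y\to c\qquad\text{as } y\downarrow0 \text{ and } \thb\to\thb_0 .
\end{equation}
If Condition~F is read as joint continuity, \eqref{joint} is thus no addition.

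\begin{theorem}\label{main}
Suppose that Conditions A--F hold.
\begin{enumerate}
\item[(i)] If \eqref{growth} and \eqref{joint} hold, then $T_n\pto1$.
\item[(ii)] With no further assumption, $T_n\pto1$ if and only if
\eqref{growth} holds and $p/\heta\pto c$.
\end{enumerate}
In particular, when Condition~F is read as joint continuity, the estimator is
consistent if and only if \eqref{growth} holds.
\end{theorem}

Part~(i) is the result that the argument of \citet{NZZ} establishes, and
part~(ii) determines exactly when the printed statement is true. Both are proved
in Appendix~\ref{sproof} by showing that, under Conditions A--F alone and
whenever $T_n$ is defined,
\begin{equation}\label{key}
\log T_n=(\hat\gamma-\gamma)L_n+\hat\gamma\log\frac p{\heta}-\gamma\log c
+o_{\pbb}(1),\qquad L_n=\log\frac{k_2}{np^2}.
\end{equation}

\subsection{Counterexamples}

The following two examples satisfy Conditions A--F and use the same data. Fix an
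irrational $\theta_0$ in $\Theta=(0,1/2)$. Let $V$ be uniform on $(0,1)$, and let
an independent coin set $W=V$ with probability $\theta_0$ and $W=1-V$ otherwise.
Put $X=1-W$ and $Y=1/V-1$. Then $U(t)=t-1$, so Condition~A holds with $\gamma=1$,
$\rho=-1$ and $A(t)=1/(t-1)$. For $u,v\le1/2$,
\[
Q(u,v)=\pbb(W\le u,\ V\le v)=\theta_0\min(u,v),
\]
so Condition~E holds with no error term, and $c=\theta_0$. Take $g=1$ and
$p=1/n$.

\begin{example}[\eqref{growth} cannot be omitted]
Let $R(x,y;\theta)=\theta\min(x,y)$ and $k_1=k_2=\lceil\log n\rceil$. Here
$\varphi(\theta)=\theta/3$, and $R_2=\theta$ for $y<x$, which gives Conditions D
and F and also \eqref{joint}. Conditions B and C hold with $\lambda_j=0$.
However, $L_n\sim\log n$ and $p/\heta=\hat\theta$ with probability tending to
one. By \eqref{key} and the limits \eqref{quoted} below,
\[
\log T_n\big/\sqrt{\log n}\dto N(0,1).
\]
\end{example}

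\begin{example}[\eqref{joint} cannot be omitted]
Keep $R(\cdot,\cdot;\theta_0)$, and for $\theta\ne\theta_0$ let
$R(x,y;\theta)=\frac45\theta\min(x,2y)$, which is the tail dependence function of
a Marshall--Olkin copula. Condition~F holds. Since $\iint\min(x,2y)=5/12$, we
still have $\varphi(\theta)=\theta/3$, and Condition~D holds. The choice
$k_1=k_2=\lceil\sqrt n\rceil$ satisfies Conditions B and C and \eqref{growth}.
With probability tending to one, $\hat\theta=3\iint\hat R_n$. This number is
rational and hence differs from $\theta_0$, so $p/\heta=\frac85\hat\theta$ with
probability tending to one. By \eqref{key}, $T_n\pto8/5$.
\end{example}

The family in Example~2 is deliberately irregular. By Proposition~\ref{pR},
\[
R(M,1;\thb)\le R(1/y,1;\thb)=R(1,y;\thb)/y\le R_2(1,0;\thb),\qquad 0<y\le1/M,
\]
and $R(M,1;\thb_0)\uparrow c$ as $M\to\infty$. Hence \eqref{joint} holds as soon
as $R_2(1,0;\thb)$ and each $R(M,1;\thb)$ are continuous in $\thb$ at $\thb_0$.

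\subsection{Extension to extreme value copulas}

Condition~E enters our proof only through the limit
\begin{equation}\label{weakE}
Q(p,tp^2/c)/p^2\to t\qquad\text{for each } t>0,
\end{equation}
which may therefore replace it in Theorem~\ref{main}. This matters for the four
extreme value distributions simulated by \citet{NZZ}. For an extreme value
copula, with $\tilde u=-\log(1-u)$ and $\tilde v=-\log(1-v)$,
\[
Q(u,v)=uv+(1-u)(1-v)\bigl\{e^{R(\tilde u,\tilde v)}-1\bigr\}.
\]
If $\chi=R(1,1)<1$, then $Q(u,u)/u-\chi\sim(2-\chi)(1-\chi)u/2$, so Condition~E
fails. But for $u=p$ and $v=tp^2/c$ we have $uv=O(p^3)$ and
$R(\tilde u,\tilde v)=\tilde uR(1,\tilde v/\tilde u)\sim c\tilde v\sim tp^2$.
Thus \eqref{weakE} holds for every extreme value copula with $c>0$.

\section{Conclusion}\label{sconc}

Consistency of the estimator \eqref{est} follows from monotonicity, a power
approximation of $U$, and the known behaviour of $\hat\gamma$ and $\hat\thb$.
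Expansion \eqref{key} also explains the growth condition. The estimator
extrapolates to a probability of order $p^2$, and \eqref{growth} is exactly the
second half of Condition~C with $p^2$ in place of $p$. We have not treated rates
of convergence, which would need a quantitative form of \eqref{joint}, or tail
independence, where $c=0$.

\begin{thebibliography}{99}

\bibitem[Adrian and Brunnermeier(2016)]{AB}
Adrian, T. and Brunnermeier, M.~K. (2016). CoVaR.
\emph{American Economic Review} 106, 1705--1741.

\bibitem[de Haan and Ferreira(2006)]{dHF}
de Haan, L. and Ferreira, A. (2006).
\emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Einmahl et~al.(2008)]{EKS08}
Einmahl, J.~H.~J., Krajina, A. and Segers, J. (2008). A method of moments
estimator of tail dependence. \emph{Bernoulli} 14, 1003--1026.

\bibitem[Einmahl et~al.(2012)]{EKS12}
Einmahl, J.~H.~J., Krajina, A. and Segers, J. (2012). An M-estimator for tail
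dependence in arbitrary dimensions. \emph{Annals of Statistics} 40, 1764--1793.

\bibitem[Girardi and Erg\"un(2013)]{GE}
Girardi, G. and Erg\"un, A.~T. (2013). Systemic risk measurement: multivariate
GARCH estimation of CoVaR. \emph{Journal of Banking \& Finance} 37, 3169--3180.

\bibitem[Hall(1982)]{Hall}
Hall, P. (1982). On some simple estimates of an exponent of regular variation.
\emph{Journal of the Royal Statistical Society B} 44, 37--42.

\bibitem[Hill(1975)]{Hill}
Hill, B.~M. (1975). A simple general approach to inference about the tail of a
distribution. \emph{Annals of Statistics} 3, 1163--1174.

\bibitem[Li and Joe(2025)]{LJ}
Li, X. and Joe, H. (2025). Properties of CoVaR based on tail expansions of
copulas. \emph{Journal of Multivariate Analysis}. Cited through Wang et al.\
(2026).

\bibitem[Nolde et~al.(2022)]{NZZ}
Nolde, N., Zhou, C. and Zhou, M. (2022). An extreme value approach to CoVaR
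estimation. arXiv:2201.00892.

\bibitem[Wang et~al.(2026)]{WLL}
Wang, Z., Liu, Y. and Li, D. (2026). CoVaR under asymptotic independence.
arXiv:2602.10484.

\bibitem[Weissman(1978)]{W}
Weissman, I. (1978). Estimation of parameters and large quantiles based on the
$k$ largest observations. \emph{Journal of the American Statistical Association}
73, 812--815.

\bibitem[Zhong and Hou(2025)]{ZH}
Zhong, Q. and Hou, Y. (2025). Nonparametric inference for extreme CoVaR and
CoES. arXiv:2511.17180.

\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}{\Large\bf Supplementary Appendix}\end{center}

\section{Proof of Theorem \ref{main}}\label{sproof}

The two results that we quote are
\begin{equation}\label{quoted}
\sqrt{k_1}(\hat\gamma-\gamma)\dto N\Bigl(\frac{\lambda_1}{1-\rho},\gamma^2\Bigr)
\qquad\text{and}\qquad \hat\thb\pto\thb_0 .
\end{equation}
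The first holds under Conditions A and B \citep[Theorem~3.2.5]{dHF}. The second
holds under Condition~D; it is Theorem~4.1 of \citet{EKS08} and of
\citet{EKS12}, written there in terms of $x+y-R(x,y)$. We also need a standard
fact, whose proof we include.

\begin{lemma}\label{power}
Under Condition~A, $U(t)\sim at^\gamma$ as $t\to\infty$, for some
$a\in(0,\infty)$.
\end{lemma}

\begin{proof}
For large $t$ and $j$, let $h(t)=\log\{t^{-\gamma}U(t)\}$ and
$d_j=h(2^{j+1})-h(2^j)$. Condition~A gives
$\{h(tx)-h(t)\}/A(t)\to(x^\rho-1)/\rho$. Dividing the case $x=4$ by the case
$x=2$ shows that $d_{j+1}/d_j\to2^\rho<1$. By the ratio test, $h(2^j)$ has a
finite limit $\log a$. Hence $2^{-j\gamma}U(2^jx)\to ax^\gamma$, and this is
uniform in $x\in[1,2]$ because $U$ is monotone and the limit is continuous.
\end{proof}

By Conditions B and C, $p\to0$ and eventually $1\le k_2/(np)\le1/p$. So $L_n$
lies between $|\log p|$ and $2|\log p|$, and \eqref{growth} is equivalent to
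$L_n=o(\sqrt{k_1})$.

\begin{proof}[Proof of part (i)]
For each fixed $t>0$,
\begin{align}
p^{-2}\,\pbb\bigl\{X\ge\VaR_X(p),\ Y\ge U\bigl(c/(tp^2)\bigr)\bigr\}
 &\to t,\label{l1}\\
k_2^{-1}\,\#\bigl\{i:\ Y_i\ge U\bigl(n/(tk_2)\bigr)\bigr\}&\pto t,\label{l2}\\
p^{-1}R(1,tp/c;\hat\thb)&\pto t.\label{l3}
\end{align}
Indeed, by Condition~E the left side of \eqref{l1} is
$R(1,tp/c;\thb_0)/p+O(p^{\tilde\rho-1})$, which tends to $t$ by the definition of
$c>0$. The count in \eqref{l2} is binomial with mean $tk_2\to\infty$, so
Chebyshev's inequality applies. The limit \eqref{l3} follows from \eqref{joint}
and $\hat\thb\pto\thb_0$.

Fix $0<s<1<t$. With probability tending to one, each of the three left sides is
below $1$ at $s$ and above $1$ at $t$. Then $\heta$ exists by continuity, and
monotonicity gives
\[
U\Bigl(\frac c{tp^2}\Bigr)\le\CoVaR_{Y|X}(p)\le U\Bigl(\frac c{sp^2}\Bigr),\quad
U\Bigl(\frac n{tk_2}\Bigr)\le Y_{n,n-k_2}\le U\Bigl(\frac n{sk_2}\Bigr),\quad
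\frac{sp}c\le\heta\le\frac{tp}c .
\]
Since $s$ and $t$ can be arbitrarily close to $1$, Lemma~\ref{power} yields
\begin{equation}\label{three}
\frac{\CoVaR_{Y|X}(p)}{a(c/p^2)^\gamma}\to1,\qquad
\frac{Y_{n,n-k_2}}{a(n/k_2)^\gamma}\pto1,\qquad
\frac p{\heta}\pto c .
\end{equation}
By \eqref{est} and the first two of these limits,
\[
T_n=\frac{Y_{n,n-k_2}}{\CoVaR_{Y|X}(p)}\;e^{\hat\gamma L_n}
\Bigl(\frac p{\heta}\Bigr)^{\hat\gamma}
=e^{(\hat\gamma-\gamma)L_n}\,c^{-\gamma}
\Bigl(\frac p{\heta}\Bigr)^{\hat\gamma}\{1+o_\pbb(1)\},
\]
which is \eqref{key}. Now \eqref{quoted} and \eqref{growth} give
$\hat\gamma\pto\gamma$ and $(\hat\gamma-\gamma)L_n\pto0$. With the third limit
in \eqref{three}, this proves $T_n\pto1$.
\end{proof}

\begin{proof}[Proof of part (ii)]
The expansion \eqref{key} came from \eqref{l1}, \eqref{l2} and
Lemma~\ref{power}, so it holds under Conditions A--F alone. Under
\eqref{growth} its first term is $o_\pbb(1)$, and then $T_n\pto1$ is equivalent
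to $p/\heta\pto c$.

It remains to show that $T_n\pto1$ implies \eqref{growth}. We have
$p=R(1,\heta;\hat\thb)\le\heta$ and $\hat\gamma\ge0$, so the second term of
\eqref{key} is not positive. Put $K=1-\gamma\log c>0$. If $T_n\pto1$, then with
probability tending to one $(\hat\gamma-\gamma)L_n\ge-K$, that is,
\[
\sqrt{k_1}(\hat\gamma-\gamma)\ge-K\sqrt{k_1}/L_n .
\]
The normal limit in \eqref{quoted} gives positive mass to every half-line
$(-\infty,-M)$. Hence $\sqrt{k_1}/L_n\to\infty$, which is \eqref{growth}.
\end{proof}

\end{document}
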